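\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbeta}{\overline{\beta}_{S,\lambda}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Rates of Divide and Conquer Kernel-based Functional Linear Regression without Moment Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
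\maketitle

\begin{abstract}
Liu and Shi proved that divide-and-conquer regularized least squares attains the prediction rate $N^{-2\theta/(2\theta+p)}$ in functional linear regression, even for slopes outside the kernel space. Here $\theta\le1/2$ and $p\le1$ are the source and capacity exponents. Their theorem needs bounded kurtosis of all linear functionals of the explanatory variable, $\theta>p/2$, and few machines. We place the explanatory variable on a scale $0\le s\le1$ of regularized small-ball conditions, where $s=0$ is weaker than bounded kurtosis and $s=1$ requires only a second moment. For every $s<2\theta$ we prove that the minimax rate is $N^{-(2\theta-s)/(2\theta+p-ps)}$. The same divide-and-conquer estimator attains it in expectation exactly when the number of machines is $O(N^{(2\theta-ps)/(2\theta+p-ps)})$. For $s>2\theta$ no estimator is uniformly consistent. When $0<s<2\theta<1$, knowledge of the covariance improves the rate by a power of $N$. For $s=0$ we find the minimax rate at low noise as well, including the noiseless rate $N^{-2\theta/p}$.
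\end{abstract}

\section{Introduction}\label{sec:intro}

Functional linear regression relates a scalar response $Y$ to a random function $X\in\cL^2(\cT)$, $\cT\subseteq\mathbb R^D$, through
\begin{equation}\label{model}
Y=\int_\cT\beta_0(t)X(t)\,dt+\epsilon=\ip{X}{\beta_0}+\epsilon .
\end{equation}
The slope $\beta_0\in\cL^2(\cT)$ is unknown, and the noise $\epsilon$ is centered and independent of $X$. A candidate slope $\beta$ is judged by its excess prediction risk
\[
\cE(\beta):=\EE(Y-\ip X\beta)^2-\EE(Y-\ip X{\beta_0})^2=\EE\ip{X}{\beta-\beta_0}^2 .
\]

The kernel approach of Yuan and Cai \cite{YC,CY} estimates $\beta_0$ by regularized least squares (RLS) in a reproducing kernel Hilbert space $\cH_K$. Its cost is cubic in the sample size, which suggests the divide-and-conquer scheme of \cite{ZDW,LGZ}. A sample $S$ of $N$ independent copies of $(X,Y)$ is split, independently of its values, into subsets $S_1,\dots,S_m$ of size $n=N/m$, and one computes
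\begin{equation}\label{estimator}
\bbeta:=\frac1m\sum_{j=1}^m\ \mathop{\rm argmin}_{\beta\in\cH_K}\Big\{\frac1n\sum_{(X_i,Y_i)\in S_j}(Y_i-\ip{X_i}\beta)^2+\lambda\|\beta\|_K^2\Big\}.
\end{equation}

Liu and Shi \cite{LS} analyzed \eqref{estimator} without assuming $\beta_0\in\cH_K$. They used a source exponent $0<\theta\le1/2$, where $\theta<1/2$ is the misspecified case, and a capacity exponent $0<p\le1$. As in \cite{YC,CY}, they assumed the moment equivalence
\begin{equation}\label{kurtosis}
\EE\ip Xf^4\le c_1\big(\EE\ip Xf^2\big)^2,\qquad f\in\cL^2(\cT).
\end{equation}
Their Theorem 2 gives the minimax rate $N^{-2\theta/(2\theta+p)}$ in probability if $\theta>p/2$ and $m=o(N^{(2\theta-p)/(4\theta+2p)})$. Their other noisy-case upper bounds strengthen \eqref{kurtosis}.

Condition \eqref{kurtosis} forces a typical curve to display, in every direction, a fixed fraction of the variance of $X$. It fails when the high-frequency variance comes mostly from rare, rough curves. In this paper we let the displayed fraction shrink like $\lambda^s$ at regularization level $\lambda$, and we determine the consequences.
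\begin{enumerate}
\item For $s<2\theta$ the minimax rate is $N^{-(2\theta-s)/(2\theta+p-ps)}$. For $s>2\theta$ uniform consistency is impossible.
\item For $s<2\theta$ we find the order of the worst-case risk of the optimally tuned estimator \eqref{estimator} for every $m$, with or without noise. Already at $s=0$, this removes the restriction $\theta>p/2$ from the theorem of \cite{LS}, weakens \eqref{kurtosis}, gives convergence in expectation, and more than doubles the admissible exponent of $m$.
\item If $s>0$ and the model is misspecified, an estimator that is given the covariance of $X$ converges polynomially faster than any estimator that is not.
\end{enumerate}
The upper bounds use the small-ball method of Koltchinskii and Mendelson \cite{KM,Men}. The main new argument is the lower bound. It uses two laws of $X$ that usually produce the same sample but define different prediction losses, arranged so that an estimator cannot be accurate for both.

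Section \ref{sec:prelim} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:discussion} gives examples and comparisons with earlier work. The proofs are in Section \ref{sec:proofs}, and the Appendix lists the standard inequalities they use.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{LS}. The inner product and norm of $\cL^2(\cT)$ carry no subscript. We write $(f\otimes f)g=\ip fgf$, and $A\preceq B$ means that $B-A$ is nonnegative. The kernel $K$ is fixed and square integrable, with integral operator $L_K$. The space $\cH_K$ is dense in $\cL^2(\cT)$, and $L_K^{1/2}$ is an isometry of $\cL^2(\cT)$ onto $\cH_K$. We always assume $\EE X=0$ and $\EE\|X\|^2<\infty$, and we put
\[
L_C=\EE[X\otimes X],\qquad Z=L_K^{1/2}X,\qquad T=\EE[Z\otimes Z]=L_K^{1/2}L_CL_K^{1/2},\qquad T_*=L_C^{1/2}L_KL_C^{1/2}.
\]
The operators $T$ and $T_*$ have the same positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, which are summable. Their respective orthonormal eigenvectors $\phi_k$ and $\varphi_k$ can be chosen so that
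\begin{equation}\label{svd}
L_C^{1/2}L_K^{1/2}f=\sum_k\sqrt{\mu_k}\ip f{\phi_k}\varphi_k .
\end{equation}
We have $\cE(\beta)=\|L_C^{1/2}(\beta-\beta_0)\|^2$. The effective dimension and the regularization error are
\[
\cN(\lambda)=\sum_k\frac{\mu_k}{\mu_k+\lambda},\qquad \mathcal D(\lambda)=\inf_{\beta\in\cH_K}\big\{\cE(\beta)+\lambda\|\beta\|_K^2\big\}.
\]
We abbreviate $A+\lambda I$ to $A+\lambda$, and write $i\in S_j$ for $(X_i,Y_i)\in S_j$. The normal equations give $\bbeta=L_K^{1/2}\overline f$, where
\begin{equation}\label{fbar}
\overline f=\frac1m\sum_{j=1}^m(\widehat T_j+\lambda)^{-1}\frac1n\sum_{i\in S_j}Y_iZ_i,\qquad \widehat T_j=\frac1n\sum_{i\in S_j}Z_i\otimes Z_i .
\end{equation}

Fix $0<q\le1/4$ for the whole paper. The following property replaces \eqref{kurtosis}.

\begin{definition}[regularized small-ball condition]
Let $\lambda>0$ and $0<\tau\le1$. We say that $X$ satisfies ${\rm SB}(\lambda,\tau)$ if
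\begin{equation}\label{SB}
\PP\big\{\ip X\beta^2+\lambda\|\beta\|_K^2\ge\tau\,\EE\ip X\beta^2\big\}\ge q\qquad\text{for all }\beta\in\cH_K .
\end{equation}
\end{definition}

Equivalently, $\PP\{\ip Zf^2+\lambda\|f\|^2\ge\tau\ip f{Tf}\}\ge q$ for all $f\in\cL^2(\cT)$. The condition becomes weaker as $\lambda$ increases or $\tau$ decreases. Every $X$ satisfies it with $\tau=\min\{1,\lambda/\mu_1\}$.

\section{Main Results}\label{sec:main}

We first define the class of models and state a lower bound for all estimators. We then give the matching results for \eqref{estimator}, in the noisy and the noiseless case.

\subsection{Minimax Convergence Lower Bound}

The first three assumptions are those of \cite{LS}, with their constants made explicit.

\begin{assumption}[regularity of the slope function]\label{A1}
$L_C^{1/2}\beta_0=T_*^\theta\gamma_0$ with $\|\gamma_0\|\le R$, where $0<\theta\le1/2$ and $R>0$.
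\end{assumption}

\begin{assumption}[noise]\label{A2}
The noise is independent of $X$, with $\EE\epsilon=0$ and $\EE\epsilon^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[capacity]\label{A3}
$\cN(\lambda)\le Q\lambda^{-p}$ for all $\lambda>0$, where $0<p\le1$ and $Q>0$.
\end{assumption}

For $p<1$, Assumption \ref{A3} follows from $\mu_k=O(k^{-1/p})$. For $p=1$ it holds with $Q=\tr T$.

\begin{assumption}[regularity of the explanatory variable]\label{A4}
$X$ satisfies ${\rm SB}(\lambda,\kappa\lambda^s)$ for every $0<\lambda\le1$, where $0\le s<1$ and $0<\kappa\le1/2$.
\end{assumption}

By the Paley--Zygmund inequality, \eqref{kurtosis} implies Assumption \ref{A4} with $s=0$, $\kappa=1/2$ and $q=1/(4c_1)$. The assumption becomes weaker as $s$ grows. At the excluded endpoint $s=1$ it would hold for every $X$ once $\kappa\le1/\mu_1$.

Let $\cP_s$ be the set of models \eqref{model} satisfying Assumptions \ref{A1}--\ref{A4} with given constants. A model consists of a slope, a law of $X$ and a law of $\epsilon$. An estimator is a measurable function of $S$ with values in $\cL^2(\cT)$. It may depend on $K$ and on all the constants, but it is not given the law of $X$. Put
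\begin{equation}\label{alpha}
\delta=\frac{\sigma^2}{R^2N},\qquad \alpha_s=\frac{2\theta-s}{2\theta+p(1-s)} .
\end{equation}
In statements about $\cP_s$ we assume $\delta\le1$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\theta,p,s,Q,q,\kappa$.

\begin{theorem}[minimax lower bound]\label{thm:lower}
Let $\sigma>0$. There is $c>0$, depending only on $\theta,p,s,Q$, such that
\[
\inf_{\hat\beta}\sup_{\cP_s}\PP\big\{\cE(\hat\beta)\ge cR^2r_s(\delta)\big\}\ge\frac1{32},\qquad
r_s(\delta)=\begin{cases}\delta^{\alpha_s},&s<2\theta,\\ \log^{-2}(e/\delta),&s=2\theta,\\ 1,&s>2\theta.\end{cases}
\]
In particular, $\inf_{\hat\beta}\sup_{\cP_s}\EE\,\cE(\hat\beta)\gtrsim R^2r_s(\delta)$.
\end{theorem}

The exponent $\alpha_s$ decreases strictly from the classical value $2\theta/(2\theta+p)$ at $s=0$ to zero at $s=2\theta$. So the classical rate is lost for every $s>0$.

\subsection{Convergence Upper Bounds in the Noisy Case}

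The first upper bound needs no source or capacity condition. With a suitable $\tau$ it applies to every $X$.

\begin{theorem}[convergence upper bound I]\label{thm:oracle}
There is a constant $A$, depending only on $q$, with the following property. Suppose that Assumption \ref{A2} and ${\rm SB}(\lambda,\tau)$ hold, and that
\begin{equation}\label{local}
\frac Nm\ge A\Big[\cN(\lambda)+\log\Big(1+\frac{\mu_1}\lambda\Big)\Big].
\end{equation}
Then, for every $\beta_0\in\cL^2(\cT)$,
\begin{equation}\label{oracle}
\EE\,\cE(\bbeta)\le\frac A\tau\Big[\mathcal D(\lambda)+\frac{\sigma^2}N\cN\Big(\frac\lambda\tau\Big)\Big].
\end{equation}
\end{theorem}

Condition \eqref{local} does not involve $\tau$, and the effective dimension in \eqref{oracle} is evaluated at $\lambda/\tau$. Both features are needed for the next theorem, which is our main result on \eqref{estimator}. Put $B=3AQ/p$.

\begin{theorem}[exact order of the worst-case risk]\label{thm:main}
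Let $0\le s<2\theta$ and $\sigma\ge0$. For every $N$ and every divisor $m$ of $N$,
\begin{equation}\label{main}
\inf_{\lambda>0}\sup_{\cP_s}\EE\,\cE(\bbeta)\asymp R^2\bigg[\Big(\frac{\sigma^2}{R^2N}\Big)^{\frac{2\theta-s}{2\theta+p(1-s)}}+\Big(\frac mN\Big)^{\frac{2\theta-s}p}\bigg].
\end{equation}
The upper bound holds for $\lambda=\max\{\delta^{1/(2\theta+p(1-s))},(Bm/N)^{1/p}\}$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\sigma>0$ and $R$, and let $N\to\infty$.
\begin{enumerate}
\item For $0\le s<2\theta$, the minimax expected risk over $\cP_s$ has order $N^{-\alpha_s}$. The estimator \eqref{estimator} attains this order for some deterministic sequence $\lambda=\lambda_N$ if and only if
\[
m=O\Big(N^{\frac{2\theta-ps}{2\theta+p-ps}}\Big).
\]
\item Under Assumptions \ref{A1}--\ref{A3} and \eqref{kurtosis}, take $q=1/(4c_1)$. For all $0<\theta\le1/2$ and $0<p\le1$, we have $\EE\,\cE(\bbeta)=O(N^{-2\theta/(2\theta+p)})$ whenever $\lambda=N^{-1/(2\theta+p)}$ and $m\le B^{-1}N^{2\theta/(2\theta+p)}$.
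\end{enumerate}
\end{corollary}

Part of the loss in Theorem \ref{thm:lower} comes from not knowing the covariance. Let $\Pi_\rho$ be the orthogonal projection onto ${\rm span}\{\phi_k:\mu_k>\rho\}$, and define
\[
\check\beta=L_K^{1/2}\Pi_\rho\overline f .
\]
Computing $\check\beta$ requires $L_C$, but no other information on the law of $X$.

\begin{theorem}[convergence upper bound II, known covariance]\label{thm:known}
Let $0\le s<2\theta$ and $s'=s/(2\theta)$. Take $\lambda=\max\{\delta^{1/(2\theta+p(1-s'))},(Bm/N)^{1/p}\}$ and $\rho=\lambda^{1-s'}$. Then
\[
\sup_{\cP_s}\EE\,\cE(\check\beta)\lesssim R^2\Big[\delta^{\frac{2\theta-s}{2\theta+p(1-s')}}+\Big(\frac mN\Big)^{\frac{2\theta-s}p}\Big].
\]
\end{theorem}

Suppose that $0<s<2\theta<1$, that $\sigma>0$ and $R$ are fixed, and that $m=1$. Since $s'>s$ and $2\theta>ps$, both exponents in Theorem \ref{thm:known} exceed $\alpha_s$. Thus $\check\beta$ beats the lower bound of Theorem \ref{thm:lower} by a power of $N$. The two rates coincide if $s=0$ or $\theta=1/2$.

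\subsection{Convergence Rates in the Noiseless Case}

Theorem \ref{thm:main} includes $\sigma=0$, where it gives the order $R^2(m/N)^{(2\theta-s)/p}$. For $s=0$ and bounded $m$, no estimator does better.

\begin{theorem}[minimax rate at low noise]\label{thm:noiseless}
For all $0\le\delta\le1$,
\[
\inf_{\hat\beta}\sup_{\cP_0}\EE\,\cE(\hat\beta)\asymp R^2\Big[\delta^{\frac{2\theta}{2\theta+p}}+N^{-\frac{2\theta}p}\Big].
\]
\end{theorem}

\section{Discussions and Comparisons}\label{sec:discussion}

\subsection{Discussions on Assumption \ref{A4}}

For $s=0$, letting $\lambda\to0$ in \eqref{SB} gives the usual small-ball condition of \cite{KM,Men}. That condition needs no moment beyond the second. For example, it holds, with suitable $\kappa$ and $q$, for a Gaussian process multiplied by any independent, nonzero, square integrable scalar.

The following criterion gives examples with $s>0$, and it is also used in the lower bounds.

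\begin{lemma}\label{lem:gauss}
Suppose that, conditionally on some random element, $Z$ is centered Gaussian with covariance $\succeq G$, where $G\succeq0$ is deterministic. If $\tau T\preceq G+\lambda$, then ${\rm SB}(\lambda,\tau)$ holds.
\end{lemma}
\begin{proof}
A standard normal variable exceeds $1$ in absolute value with probability greater than $1/4$. So $\ip Zf^2\ge\ip f{Gf}\ge\tau\ip f{Tf}-\lambda\|f\|^2$ with probability at least $q$.
\end{proof}

For a concrete case, suppose $L_Ke_k=k^{-2}e_k$ for an orthonormal basis $\{e_k\}$, and consider the Gaussian process with random bandwidth
\[
X=\sum_{k\ge1}k^{-2}\min\{\omega,k\}\,g_ke_k .
\]
Here the $g_k$ are standard normal, $\PP\{\omega>w\}=1/w$ for $w\ge1$, and all these variables are independent. Then $\mu_k=(2k-1)k^{-6}$, so $p=1/5$. We may take $G=\sum_kk^{-6}e_k\otimes e_k$. Since $\frac12\lambda^{1/6}\mu_k\le\lambda^{1/6}(k^{-6})^{5/6}\le k^{-6}+\lambda$, Assumption \ref{A4} holds with $s=1/6$. The standardized scores $\min\{\omega,k\}g_k/\sqrt{2k-1}$ tend to zero in probability, so both \eqref{kurtosis} and the usual small-ball condition fail.

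Our optimality statements concern the whole class $\cP_s$. A particular law of $X$ may allow a faster rate, for instance because $\|Z\|$ is bounded.

\subsection{Comparisons with Relevant Results}

The table lists conditions under which \eqref{estimator} attains the rate $N^{-\alpha_0}$, where $\alpha_0=2\theta/(2\theta+p)$. Numbering in \cite{LS} refers to the arXiv version.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Result&Condition on $X$&Range of $\theta$&Machines&Convergence\\
\midrule
\cite[Thm.~2]{LS}&\eqref{kurtosis}&$(p/2,1/2]$&$o(N^{(2\theta-p)/(4\theta+2p)})$&probability\\
\cite[Cor.~2]{LS}&\eqref{kurtosis}, bounded scores&$(0,1/2]$&$o(N^{\alpha_0}/\log N)$&expectation\\
Corollary \ref{cor}&small-ball ($s=0$)&$(0,1/2]$&$O(N^{\alpha_0})$, sharp&expectation\\
\bottomrule
\end{tabular}
\end{center}

Each of the four regularity conditions on $X$ in \cite{LS} implies \eqref{kurtosis}, so all of them lie in the case $s=0$. Gupta, Sivananthan and Sriperumbudur \cite{GSS} later obtained optimal rates for spectral regularization on one machine, under \eqref{kurtosis} or for bounded $X$. They allow $\beta_0\notin\cH_K$ when $L_K$ and $L_C$ commute. The recent work \cite{Mos} on several functional predictors assumes an analogue of \eqref{kurtosis} and slopes in the kernel space. Tong \cite{Tong} treats distributed estimation for $\beta_0\in\cH_K$ under a boundedness condition. In ordinary kernel regression, misspecified targets are handled through embedding conditions in \cite{FS,ZLL}, and limits on the number of machines are studied in \cite{SC,LSC}.

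The idea that least squares needs only a lower bound on the empirical covariance, and that a small-ball condition supplies it, comes from \cite{KM,Men}. See \cite{LM} for regularized estimators and \cite{Mou} for expected risks in finite dimension. Lemma \ref{lem:iso} combines the Vapnik--Chervonenkis and contraction arguments of that literature, applying one to the leading eigenspace and the other to its complement.

For $s>0$ our problem resembles covariate shift, since a typical sample reflects a smaller covariance than the one defining the loss. For well-specified targets and bounded likelihood ratios, kernel ridge regression is optimal under covariate shift \cite{MPW}. Under misspecification, information on the test distribution is known to matter \cite{Gog}. At $\theta=1/2$, the exponent $\alpha_s$ has the form familiar from estimation in a norm stronger than the prediction norm \cite{CJ}. To our knowledge, the rate $N^{-\alpha_s}$ for $\theta<1/2$ and $s>0$, the threshold $s=2\theta$, and the gap between Theorems \ref{thm:lower} and \ref{thm:known} are new.

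\subsection{Relevant Works on the Noiseless Model and Open Questions}

Under \eqref{kurtosis} and with $m=o(N^\eta)$, $0<\eta\le1/2$, \cite[Thm.~5]{LS} gives the noiseless rate $N^{-\theta(1-2\eta)/p}$ in probability. Theorem \ref{thm:main} improves this to $N^{-2\theta(1-\eta)/p}$ in expectation, for all $0\le\eta\le1$ and $m\le N^\eta$. The single-machine exponent $2\theta/p$ appears for kernel ridge regression, under other conditions on the design, in \cite{Cui,LPW}. Noiseless risks averaged over the target are studied in \cite{AL}.

Three questions remain open here. For $s>0$ and $\sigma=0$, we determine the worst-case risk of \eqref{estimator}, but not whether another estimator does better. At $s=2\theta$ we do not claim that the logarithmic lower bound is sharp. Finally, as in \cite{LS}, our choice of $\lambda$ depends on the parameters of the class.

\section{Convergence Analysis}\label{sec:proofs}

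We prove the upper bounds first and then construct the models for the lower bounds.

\subsection{Upper Bounds}

Label the points of $S_1$ by $1,\dots,n$, and write $\widehat T=\widehat T_1$. Let $\Lambda$ be the smallest number such that
\begin{equation}\label{Lambda}
\tau T+\lambda\preceq\Lambda\,(\widehat T+\lambda).
\end{equation}
Since $\tau\le1$, we always have $\Lambda\le1+\mu_1/\lambda$. We bound $\Lambda$ conditionally on one observation. This lets us integrate its product with a squared residual without using higher moments.

\begin{lemma}\label{lem:iso}
If ${\rm SB}(\lambda,\tau)$ and \eqref{local} hold, with $A$ large enough in terms of $q$, then
\[
\EE[\Lambda\mid X_i]\le A_1:=1+512/q^2\quad\text{almost surely},\qquad 1\le i\le n .
\]
\end{lemma}
\begin{proof}
If $\mu_1\le\lambda$, then $\Lambda\le2$. So assume $\mu_1>\lambda$. Then $\cN(\lambda)\ge1/2$ and $n\ge A/2$.

Put $\Pi=\Pi_\lambda$ and $W=\lambda^{-1/2}(I-\Pi)Z$. Then
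\[
{\rm rank}\,\Pi\le2\cN(\lambda),\qquad \EE[W\otimes W]\preceq I,\qquad \EE\|W\|^2\le2\cN(\lambda).
\]
Let $\eta=q/16$ and $\psi(x)=\min\{1,4|x|\}$, so that $\psi(x)=1$ for $|x|\ge1/4$. Denote by $P$ and $P_n$ the law of $Z$ and the empirical law of $Z_1,\dots,Z_n$. Define
\[
F=\sup_f\,(P-P_n)\big\{|\ip{\Pi Z}f|\ge1/2\big\}+\sup_{\|v\|\le\eta}(P_n-P)\,\psi(\ip Wv).
\]
By Lemma \ref{lem:tools}(a) and (b), $\EE F\le C_0\sqrt{\cN(\lambda)/n}\le C_0/\sqrt A$ with $C_0$ absolute. Changing one observation changes $F$ by at most $2/n$. Hence $\EE[F\mid X_i]\le\EE F+2/n\le q/8$ for large $A$. Applying Lemma \ref{lem:tools}(c) to the other observations gives
\begin{equation}\label{Ftail}
\PP\{F>q/4\mid X_i\}\le e^{-nq^2/128}.
\end{equation}

We claim that $F\le q/4$ implies $\Lambda\le2/\eta^2=512/q^2$. Vectors with $\ip f{Tf}=0$ cause no difficulty. By homogeneity it therefore suffices to show
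\begin{equation}\label{goal}
\ip f{\widehat Tf}+\lambda\|f\|^2\ge\tfrac12\eta^2\,(1+\lambda\|f\|^2)\qquad\text{whenever }\tau\ip f{Tf}=1 .
\end{equation}
If $\lambda\|f\|^2\ge\eta^2$, the term $\lambda\|f\|^2$ alone gives \eqref{goal}. Otherwise $v=\sqrt\lambda f$ has norm at most $\eta$, and
\[
\ip Zf=\ip{\Pi Z}f+\ip Wv,\qquad P\psi(\ip Wv)\le4\eta .
\]
Condition ${\rm SB}(\lambda,\tau)$ gives $P\{|\ip Zf|\ge3/4\}\ge q$, because $1-\eta^2\ge9/16$. Hence $P\{|\ip{\Pi Z}f|\ge1/2\}\ge q-4\eta$, and
\[
P_n\{|\ip Zf|\ge1/4\}\ge P_n\{|\ip{\Pi Z}f|\ge1/2\}-P_n\psi(\ip Wv)\ge q-8\eta-F\ge q/4 .
\]
Thus $\ip f{\widehat Tf}\ge q/64\ge\eta^2/2$, which proves \eqref{goal}.

The claim and \eqref{Ftail} give $\EE[\Lambda\mid X_i]\le512/q^2+(1+\mu_1/\lambda)e^{-nq^2/128}$. By \eqref{local}, the last term is at most $1$ when $A\ge128/q^2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:oracle}.}
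Split \eqref{fbar} as $\overline f=\frac1m\sum_j\tilde f_j+\xi$, where
\[
\tilde f_j=(\widehat T_j+\lambda)^{-1}\frac1n\sum_{i\in S_j}\ip{X_i}{\beta_0}Z_i,\qquad
\xi=\frac1N\sum_{j=1}^m\sum_{i\in S_j}\epsilon_i(\widehat T_j+\lambda)^{-1}Z_i .
\]
Given all the $X_i$, the term $\xi$ is centered. Since $\cE$ is convex and the $\tilde f_j$ have the same law,
\begin{equation}\label{split}
\EE\,\cE(\bbeta)\le\EE\,\cE(L_K^{1/2}\tilde f_1)+\EE\|T^{1/2}\xi\|^2 .
\end{equation}

The element $\tilde f_1$ minimizes the nonnegative quadratic functional
\[
\Phi(f)=\frac1n\sum_{i=1}^n\ip{X_i}{\beta_0-L_K^{1/2}f}^2+\lambda\|f\|^2 .
\]
So for every deterministic $f$, \eqref{Lambda} gives
\[
\tau\|T^{1/2}(\tilde f_1-f)\|^2\le\Lambda\|(\widehat T+\lambda)^{1/2}(\tilde f_1-f)\|^2=\Lambda\big(\Phi(f)-\Phi(\tilde f_1)\big)\le\Lambda\Phi(f).
\]
The $i$th summand of $\Phi(f)$ depends only on $X_i$. Lemma \ref{lem:iso} therefore yields
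\[
\EE[\Lambda\Phi(f)]\le A_1\big(\cE(L_K^{1/2}f)+\lambda\|f\|^2\big).
\]
Also $\cE(L_K^{1/2}\tilde f_1)\le2\cE(L_K^{1/2}f)+2\|T^{1/2}(\tilde f_1-f)\|^2$. Taking the infimum over $f$, we obtain
\begin{equation}\label{bias}
\EE\,\cE(L_K^{1/2}\tilde f_1)\le\frac{2+2A_1}\tau\,\mathcal D(\lambda).
\end{equation}

For the noise term, inverting \eqref{Lambda} gives
\[
(\widehat T+\lambda)^{-1}\widehat T(\widehat T+\lambda)^{-1}\preceq(\widehat T+\lambda)^{-1}\preceq\Lambda(\tau T+\lambda)^{-1}.
\]
Hence, for every deterministic trace class operator $U\succeq0$,
\begin{equation}\label{variance}
\EE\ip\xi{U\xi}\le\frac{\sigma^2}N\,\EE\tr\big[U(\widehat T+\lambda)^{-1}\widehat T(\widehat T+\lambda)^{-1}\big]\le\frac{A_1\sigma^2}N\tr\big[U(\tau T+\lambda)^{-1}\big].
\end{equation}
For $U=T$ the last trace equals $\tau^{-1}\cN(\lambda/\tau)$. Now combine \eqref{split}--\eqref{variance}, and enlarge $A$ so that $A\ge2+2A_1$. \qed

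\medskip
\noindent{\bf Proof of the upper bound in Theorem \ref{thm:main}.}
Put $\gamma_k=\ip{\gamma_0}{\varphi_k}$ and $f=\sum_{\mu_k>\lambda}\mu_k^{\theta-1/2}\gamma_k\phi_k$. By \eqref{svd} and $\theta\le1/2$, the choice $\beta=L_K^{1/2}f$ gives
\begin{equation}\label{Dbound}
\mathcal D(\lambda)\le\sum_{\mu_k\le\lambda}\mu_k^{2\theta}\gamma_k^2+\lambda\sum_{\mu_k>\lambda}\mu_k^{2\theta-1}\gamma_k^2\le R^2\lambda^{2\theta}.
\end{equation}
Since $\cN(\mu_1)\ge1/2$, Assumption \ref{A3} gives $\mu_1^p\le2Q$. Using $\log(1+x)\le x^p/p$, we see that the right side of \eqref{local} is at most $B\lambda^{-p}$. So \eqref{local} holds whenever $\lambda\ge(B/n)^{1/p}$.

Assumption \ref{A4} gives ${\rm SB}(\lambda,\tau)$ with $\tau=\kappa\min\{\lambda,1\}^s$. The stated $\lambda$ satisfies $\lambda\lesssim1$, so $\tau\asymp\lambda^s$. Theorem \ref{thm:oracle} now gives
\begin{equation}\label{rate}
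\EE\,\cE(\bbeta)\lesssim R^2\lambda^{-s}\big[\lambda^{2\theta}+\delta\lambda^{-p(1-s)}\big].
\end{equation}
As $\delta\le\lambda^{2\theta+p(1-s)}$, the right side is at most $2R^2\lambda^{2\theta-s}$, which has the order stated in \eqref{main}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:known}.}
As above, \eqref{local} holds and we may take $\tau\asymp\lambda^s$. Let $\Pi'_\rho$ be the projection onto ${\rm span}\{\varphi_k:\mu_k>\rho\}$. By \eqref{svd}, $L_C^{1/2}\check\beta=\Pi'_\rho L_C^{1/2}\bbeta$, so
\[
\cE(\check\beta)\le\|\Pi'_\rho L_C^{1/2}(\bbeta-\beta_0)\|^2+R^2\rho^{2\theta}.
\]
Split the expectation of the first term as in \eqref{split}. Its noiseless part is bounded by \eqref{bias} and \eqref{Dbound}. For its noise part, use \eqref{variance} with $U=\Pi_\rho T$. The trace is then at most $\tau^{-1}{\rm rank}\,\Pi_\rho\le2Q\tau^{-1}\rho^{-p}$. Therefore
\[
\EE\,\cE(\check\beta)\lesssim R^2\big[\lambda^{2\theta-s}+\delta\lambda^{-s}\rho^{-p}+\rho^{2\theta}\big]\le3R^2\lambda^{2\theta-s},
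\]
where we used $\rho=\lambda^{1-s'}$ and $\delta\le\lambda^{2\theta+p(1-s')}$. \qed

\subsection{Minimax Lower Rates}

All models in this subsection live on a finite-dimensional space $\cV$ spanned by eigenfunctions of $L_K$. Such spaces exist in every dimension, and $L_K$ is invertible on them. Given $f\in\cV$ and a centered random vector $Z\in\cV$ whose covariance $T$ is invertible on $\cV$, we put $X=L_K^{-1/2}Z$ and $\beta_0=L_K^{1/2}f$. To an estimator $\hat\beta$ we associate $\hat f=L_K^{-1/2}\Pi_\cV\hat\beta$, where $\Pi_\cV$ is the orthogonal projection onto $\cV$. Then
\begin{equation}\label{reduction}
Y=\ip Zf+\epsilon,\qquad \cE(\hat\beta)=\ip{\hat f-f}{T(\hat f-f)} .
\end{equation}
By \eqref{svd}, Assumption \ref{A1} holds if $\ip f{T^{1-2\theta}f}\le R^2$.

The slope will have one component that is hard to estimate, linked to a well-observed direction by a chain of intermediate scales. Rare curves make the loss sensitive to the difference between the relative errors at adjacent scales. One law of $X$ does this for the odd links and another for the even links. Since the links within each law are orthogonal, the source condition is preserved. Accuracy under both laws, however, would propagate along the whole chain.

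\medskip
\noindent{\bf The construction.}
Fix integers $J,d\ge1$, and put
\[
t_j=2^{j-J}\quad(0\le j\le J),\qquad \Gamma=\sum_{j=0}^Jt_j^{s/2-\theta}.
\]
Summing the geometric series gives
\begin{equation}\label{Gamma}
\Gamma^{-2}\asymp t_0^{2\theta-s}\ \ (s<2\theta),\qquad \Gamma=J+1\ \ (s=2\theta),\qquad \Gamma\asymp1\ \ (s>2\theta).
\end{equation}
Define positive numbers $w_j$ and $a_j$ by $w_j^2=R^2t_j^{\theta-s/2}/(2\Gamma)$ and $a_j^2=w_j^2t_j^{s-1}$. Then
\begin{equation}\label{sums}
\sum_{j=0}^Jt_j^{1-2\theta}a_j^2=\frac{R^2}2,\qquad \sum_{j=0}^Jw_j^{-2}=\frac{2\Gamma^2}{R^2}.
\end{equation}
Let $b$ be the largest number in $(0,1]$ with $b^p\big[4+2/(1-2^{-p(1-s)})\big]\le Q$.

Take $\cV=V_0\oplus{\rm span}\{u_1,\dots,u_J\}$, where $\dim V_0=d$ and $u_1,\dots,u_J$ are orthonormal and orthogonal to $V_0$. The unknown parameter is a unit vector $u_0\in V_0$. Put
\[
G=b\Big(t_0\Pi_{V_0}+\sum_{j=1}^Jt_j\,u_j\otimes u_j\Big),\qquad f=\sum_{j=0}^Ja_ju_j .
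\]
For $1\le j\le J$ let $V_j={\rm span}\{u_{j-1},u_j\}$ and $\bar t_j=t_{j-1}$, and let $\bar t_0=t_0$. Each $V_j$, $0\le j\le J$, is invariant under $G$, and the spectrum of $G$ on $V_j$ lies in $[b\bar t_j,2b\bar t_j]$. Define
\[
H_j=b\,\bar t_j^{\,1-s}\,\Pi_{V_j\cap f^\perp},\qquad 0\le j\le J .
\]

Let $\mathcal I\subseteq\{0,\dots,J\}$ contain no two consecutive integers. Then the spaces $V_j$, $j\in\mathcal I$, are mutually orthogonal. Put $H_{\mathcal I}=\sum_{j\in\mathcal I}H_j$. The model $M(u_0,\mathcal I)$ has coefficient vector $f$, noise $N(0,\sigma^2)$, and
\[
Z=Z'+\sqrt{2N}\,\chi Z''.
\]
Here $Z'\sim N(0,G)$, $Z''\sim N(0,H_{\mathcal I})$ and $\chi\sim{\rm Bernoulli}(1/(2N))$ are independent. The covariance of $Z$ is $T_{\mathcal I}=G+H_{\mathcal I}$.

Let $\PP_{u_0}$ be the law of the sample in the Gaussian model $M(u_0,\emptyset)$. In $M(u_0,\mathcal I)$, all $N$ Bernoulli variables vanish with probability at least $1/2$, and the conditional law of the sample is then $\PP_{u_0}$. So, as measures on the sample space,
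\begin{equation}\label{domination}
\PP_{M(u_0,\mathcal I)}\ge\tfrac12\,\PP_{u_0}.
\end{equation}

\begin{lemma}\label{lem:member}
Suppose that $dt_0^p\le2$. If $0\in\mathcal I$, suppose also that $dt_0^{p(1-s)}\le2$. Then $M(u_0,\mathcal I)\in\cP_s$.
\end{lemma}
\begin{proof}
Assumption \ref{A2} is clear.

For Assumption \ref{A1}, note that $T_{\mathcal I}$ leaves each $V_j$, $j\in\mathcal I$, invariant, and equals $G$ on their common orthogonal complement. The component $f_j=\Pi_{V_j}f$ is nonzero and satisfies $H_jf_j=0$. Jensen's inequality for the concave function $x^{1-2\theta}$ gives, for $j\in\mathcal I$,
\[
\ip{f_j}{T_{\mathcal I}^{1-2\theta}f_j}\le\|f_j\|^2\Big(\frac{\ip{f_j}{Gf_j}}{\|f_j\|^2}\Big)^{1-2\theta}\le(2b\bar t_j)^{1-2\theta}\|f_j\|^2\le2\ip{f_j}{G^{1-2\theta}f_j}.
\]
Summing over the invariant subspaces and using \eqref{sums}, we get $\ip f{T_{\mathcal I}^{1-2\theta}f}\le2\ip f{G^{1-2\theta}f}\le R^2$.

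For Assumption \ref{A3}, use $T_{\mathcal I}\succeq G$, $T_{\mathcal I}\succeq H_{\mathcal I}$ and $x/(x+\lambda)\le(x/\lambda)^p$:
\[
\cN(\lambda)\le\tr\big[G(G+\lambda)^{-1}\big]+\tr\big[H_{\mathcal I}(H_{\mathcal I}+\lambda)^{-1}\big]\le\lambda^{-p}\big(\tr G^p+\tr H_{\mathcal I}^p\big).
\]
The operator $H_0$ has rank $d-1$, and every other $H_j$ has rank one. So each of the last two traces is at most $b^p[2+1/(1-2^{-p(1-s)})]$, and their sum is at most $Q$.

For Assumption \ref{A4}, let $\lambda\le1$. The inequality $b\lambda^s\bar t_j^{\,1-s}\le b\bar t_j+\lambda$, applied on each $V_j$, gives $\lambda^sH_{\mathcal I}\preceq G+\lambda$. Hence $\kappa\lambda^sT_{\mathcal I}\preceq2\kappa(G+\lambda)\preceq G+\lambda$. Now apply Lemma \ref{lem:gauss}, conditioning on $\chi$.
\end{proof}

\begin{lemma}\label{lem:chain}
For every $e\in\cV$,
\begin{align}
\Big\langle e,\Big(G+\sum_{j=1}^JH_j\Big)e\Big\rangle&\ge\frac{bR^2}{6\Gamma^2}\cdot\frac{\ip e{u_0}^2}{a_0^2},\label{chain1}\\
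\Big\langle e,\Big(G+\sum_{j=0}^JH_j\Big)e\Big\rangle&\ge\frac{bR^2}{6\Gamma^2}\cdot\frac{\|\Pi_{V_0}e\|^2}{a_0^2}.\label{chain2}
\end{align}
\end{lemma}
\begin{proof}
Put $x_j=\ip e{u_j}/a_j$. For $j\ge1$, the vector $y_j=u_{j-1}/a_{j-1}-u_j/a_j$ lies in $V_j\cap f^\perp$. Therefore
\[
(x_{j-1}-x_j)^2=\ip e{y_j}^2\le\frac{a_{j-1}^{-2}+a_j^{-2}}{b\,t_{j-1}^{1-s}}\ip e{H_je}\le\frac{w_{j-1}^{-2}+2w_j^{-2}}b\ip e{H_je}.
\]
Since $t_J=1$, we also have $x_J^2\le b^{-1}w_J^{-2}\ip e{Ge}$. Apply the Cauchy--Schwarz inequality to $x_0=x_J+\sum_{j=1}^J(x_{j-1}-x_j)$. This gives
\[
x_0^2\le\frac3b\Big(\sum_{j=0}^Jw_j^{-2}\Big)\Big\langle e,\Big(G+\sum_{j=1}^JH_j\Big)e\Big\rangle,
\]
which is \eqref{chain1} by \eqref{sums}. Next, $V_0\cap f^\perp=V_0\cap u_0^\perp$, so
\[
\|\Pi_{V_0}e\|^2/a_0^2=x_0^2+b^{-1}w_0^{-2}\ip e{H_0e}.
\]
Together with the previous bound, this gives \eqref{chain2}.
\end{proof}

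\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Let $J$ be the smallest integer for which $t_0=2^{-J}$ satisfies $t_0^{2\theta+p(1-s)}\le\delta/2$, and let $d=\lceil t_0^{-p(1-s)}\rceil$. Then $J\ge1$, and \eqref{Gamma} gives $\Gamma^{-2}\asymp r_s(\delta)$. Also $dt_0^p\le dt_0^{p(1-s)}\le2$. Let $\mathcal I_1$ and $\mathcal I_2$ be the sets of odd and of even integers in $\{0,\dots,J\}$. By Lemma \ref{lem:member}, the models $M(u_0,\mathcal I_1)$ and $M(u_0,\mathcal I_2)$ belong to $\cP_s$ for every $u_0$.

Identify $V_0$ with $\mathbb R^d$, and let $u_0$ range over the cube $\{\pm d^{-1/2}\}^d$. We use Assouad's argument (see \cite[Chapter 2]{Tsy}). The operator $G$ does not depend on $u_0$. If $u_0$ and $u_0'$ differ in one coordinate, then \eqref{sums} gives
\[
D_{kl}(\PP_{u_0}\|\PP_{u_0'})=\frac N{2\sigma^2}\cdot bt_0\cdot\frac{4a_0^2}d\le\frac{t_0^{2\theta}}{\delta d}\le\frac12 .
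\]
By Pinsker's inequality, the total variation distance is at most $1/2$. So the two error probabilities of any test between these laws sum to at least $1/2$.

Fix an estimator and put $e=\hat f-f$. Let $h\in[0,1]$ be the fraction of coordinates in which the sign of $\Pi_{V_0}\hat f$ differs from that of $u_0$, with zero counted as positive. The testing bound shows that the average of $\EE_{u_0}h$ over the cube is at least $1/4$. Hence $\PP_{u_0}\{h\ge1/8\}\ge1/8$ for some $u_0$, which we now fix.

Each wrong sign contributes at least $a_0^2/d$ to $\|\Pi_{V_0}e\|^2$. By \eqref{chain2},
\[
\ip e{T_{\mathcal I_1}e}+\ip e{T_{\mathcal I_2}e}\ge\frac{bR^2}{6\Gamma^2}\,h .
\]
So for some $\mathcal I\in\{\mathcal I_1,\mathcal I_2\}$,
\[
\PP_{u_0}\Big\{\ip e{T_{\mathcal I}e}\ge\frac{bR^2}{96\,\Gamma^2}\Big\}\ge\frac1{16}.
\]
By \eqref{reduction} and \eqref{domination}, in the model $M(u_0,\mathcal I)$ we have $\cE(\hat\beta)\ge bR^2/(96\Gamma^2)$ with probability at least $1/32$. \qed

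\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{thm:main}.}
The first term of \eqref{main} vanishes if $\sigma=0$, and otherwise it follows from Theorem \ref{thm:lower}.

For the second term, fix $\lambda>0$. Take $d=2n$, any unit vector $u_0\in V_0$, and the smallest $J\ge1$ with $nt_0^p\le1$. Then $dt_0^p\le2$ and $t_0\ge n^{-1/p}/2$. Let $\mathcal I_1$ and $\mathcal I_2$ now be the odd and the even integers in $\{1,\dots,J\}$. Neither contains $0$, so both models belong to $\cP_s$ by Lemma \ref{lem:member}.

Under $\PP_{u_0}$, formula \eqref{fbar} gives $\EE_{u_0}\overline f=\Psi f$, where $\Psi=\EE_{u_0}[(\widehat T+\lambda)^{-1}\widehat T]\succeq0$. The law $N(0,G)$ is invariant under every orthogonal map of $V_0$, extended by the identity on $V_0^\perp$. So $\Psi$ commutes with all these maps. It therefore leaves $V_0$ invariant and acts on it as a scalar $\varrho$. Since $\widehat T$ has rank at most $n$, we have $\varrho d\le\tr\Psi\le n$, and hence $\varrho\le1/2$.

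For $e=\overline f-f$ it follows that $\EE_{u_0}\ip e{u_0}/a_0=\varrho-1\le-1/2$. By \eqref{chain1} and Jensen's inequality,
\[
\EE_{u_0}\ip e{T_{\mathcal I_1}e}+\EE_{u_0}\ip e{T_{\mathcal I_2}e}\ge\frac{bR^2}{24\,\Gamma^2}.
\]
By \eqref{domination}, the expected risk in one of the two models is at least $bR^2/(96\Gamma^2)$. By \eqref{Gamma}, this is $\gtrsim R^2n^{-(2\theta-s)/p}$, uniformly in $\lambda$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
The second term of \eqref{main} is $O(N^{-\alpha_s})$ exactly when $m/N=O(N^{-p/(2\theta+p-ps)})$, which is the stated condition. It holds for $m=1$ because $2\theta>ps$. With Theorem \ref{thm:lower}, this proves the first part. In the second part, Assumption \ref{A4} holds with $s=0$, and the condition on $m$ says that $\lambda\ge(B/n)^{1/p}$. Since also $\lambda\le1$, the bound \eqref{rate} applies and gives the claim. \qed

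\medskip
\noindent{\bf Proof of Theorem \ref{thm:noiseless}.}
The upper bound is Theorem \ref{thm:main} with $s=0$ and $m=1$. In view of Theorem \ref{thm:lower}, it remains to prove the lower bound $R^2N^{-2\theta/p}$.

Take $\dim\cV=2N$, $t=(Q/(2N))^{1/p}$, $Z\sim N(0,t\Pi_\cV)$ and $\epsilon=0$. Draw $f$ uniformly from the sphere of radius $Rt^{\theta-1/2}$ in $\cV$. Then $\ip f{T^{1-2\theta}f}=R^2$ and $\cN(\lambda)\le2N(t/\lambda)^p=Q\lambda^{-p}$. Lemma \ref{lem:gauss} applies with $G=T$, so all these models belong to $\cP_0$.

Let $\Pi$ be the projection onto the orthogonal complement in $\cV$ of $Z_1,\dots,Z_N$. Its rank is at least $N$. Given the $Z_i$, the reflection $f\mapsto f-2\Pi f$ preserves both the distribution of $f$ and the responses. Averaging over this reflection, every estimator satisfies
\[
\EE\,\cE(\hat\beta)=t\,\EE\|\hat f-f\|^2\ge t\,\EE\|\Pi f\|^2\ge\tfrac12R^2t^{2\theta}\gtrsim R^2N^{-2\theta/p},
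\]
where the expectation includes $f$. The supremum over $\cP_0$ is at least this average. \qed

\appendix
\section*{Appendix}

The proof of Lemma \ref{lem:iso} uses three standard inequalities. Part (a) is the Vapnik--Chervonenkis bound \cite[Section 8.3]{Ver}, together with the fact that unions of two half-spaces in $\mathbb R^k$ form a class of VC dimension $O(k)$ \cite{BEHW}. Part (b) follows from symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}. Part (c) is McDiarmid's inequality \cite{McD}. The suprema can be restricted to countable dense sets, so they are measurable.

\begin{lemma}\label{lem:tools}
Let $P_n$ be the empirical law of $n$ independent observations with law $P$.
\begin{enumerate}
\item[(a)] If $P$ is a law on $\mathbb R^k$, $k\ge1$, then for an absolute constant $C_1$,
\[
\EE\sup_{f\in\mathbb R^k}\big|(P_n-P)\{z:|\ip zf|\ge1/2\}\big|\le C_1\sqrt{k/n}.
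\]
\item[(b)] If $P$ is the law of a random element $W$ of a separable Hilbert space, and $\psi$ is $L$-Lipschitz with $\psi(0)=0$, then
\[
\EE\sup_{\|v\|\le\eta}\big|(P_n-P)\psi(\ip Wv)\big|\le4L\eta\sqrt{\EE\|W\|^2/n}.
\]
\item[(c)] If $F$ is a function of at most $n$ independent variables, and changing one variable changes $F$ by at most $c$, then $\PP\{F-\EE F>x\}\le\exp(-2x^2/(nc^2))$ for all $x>0$.
\end{enumerate}
\end{lemma}

\end{document}
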